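# Limits of Taming the Long Tail: The Worst-Case Price of Class-Wise Perturbation on Low-Noise Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training on long-tailed data is often rebalanced by giving each class its own perturbation intensity. The supporting theory concerns two Gaussian classes. We determine how much of it survives with more classes, for population-level training of unrestricted classifiers on separated spherical Gaussians in the low-noise limit. Consider $\ell_\infty$ attacks in dimension $d\ge5$ and imbalance ratio $K$. With the best possible intensities, the worst-case ratio of the balanced robust risk to its optimum lies between $(1-1/d)\Psi$ and $\Psi$, where
$$\Psi=\cosh\Big(\frac{\sqrt d-1}{\sqrt d+1}\cdot\frac{\log K}{2}\Big).$$
It equals $\Psi$ when $d$ is a perfect square. Unadapted training gives $\cosh(\frac12\log K)$, so the worst-case benefit of adaptation vanishes as $d$ grows. Four classes already force a ratio of at least $\Psi/2$, although any three of them can be rebalanced. These results use the 0-1 loss. The lower bound extends to cross-entropy training when the intensities stay a fixed fraction below half the distance between means. Finally, the ratio drops to $1$ if each perturbation set is instead enlarged by a Euclidean ball whose radius is proportional to the log imbalance of its class.

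## 1. Introduction

Adversarial training [2] minimizes a worst-case loss averaged over the training distribution. When that distribution is long-tailed, the resulting classifier favors frequent classes. An attacker can choose any class, so the relevant measure is the balanced robust risk, which weights all classes equally.

Zhang et al. [1] propose to let the perturbations do the rebalancing. In a two-class Gaussian model, they show that a suitably larger intensity for the rare class cancels the bias caused by the priors while preserving robustness. Their method, RobustLT, handles many classes by comparing each class with the most frequent one. They list this passage from two classes to many as a gap in their theory [1, App. E.1]. This raises a question: *how close can any assignment of class-wise intensities come to the optimal balanced robust risk?*

We answer it in the worst case over low-noise Gaussian mixtures. The answer depends on the shape of the attack ball. Raising an intensity moves a boundary with unit normal $u$ at a speed proportional to the dual norm of $u$. For $\ell_\infty$ attacks this speed ranges from $1$ to $\sqrt d$, whereas the displacement caused by the priors does not depend on $u$. Along a path of classes, the intensities can absorb the difference one boundary at a time. Around a cycle they generally cannot.

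Our contributions concern population risk and unrestricted classifiers.

- **A lower bound for all intensities.** We construct mixtures on which every choice of intensities, including arbitrarily large ones, loses a power of $K$ (Theorem 4.1). This covers every $\ell_p$ norm with $p\ne2$ and $d\ge5$, and every norm whose ball has circumradius more than twice its inradius.
- **Failure of the reduction to two classes.** In a four-class instance, every proper subtask can be rebalanced in the low-noise limit. The four class risks can also be equalized, but at a level a power of $K$ above the optimum (Theorem 4.2).
- **A matching rule and a remedy.** In the low-noise limit, intensities linear in the log imbalance match the $\ell_\infty$ lower bound up to a factor $1-1/d$. Euclidean enlargements attain the optimum for every attack norm (Theorem 5.1 and Corollary 5.2).

## 2. Related Works

Class-dependent intensities have been used for robust fairness [3, 4, 5] and for long-tailed data [1]. The closest theoretical results are those of [1] and of Zhou, Yang and Wu [6]. Both compute how two intensities move a linear boundary between two imbalanced Gaussian classes. Dobriban et al. [7] derive optimal robust classifiers for two and three imbalanced Gaussian classes at a common radius, and Hu et al. [8] quantify the resulting disparity for two classes.

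Zhao et al. [9] argue from experiments that per-class corrections miss the direction of confusions, and they add pairwise margins to the intensities of [1]. Xian et al. [10] give geometric sufficient conditions for robust margins. In standard training, Menon et al. [12] point out that the per-class logit margins of [11] need not be consistent for the balanced error. We know of no earlier multi-class lower bound that holds for all class-wise intensities.

Our proofs use the translation coupling of two Gaussians from [13, 14]. The view of robust classification through conflicting pairs of points appears in [13], in [15] for cross-entropy, and in [16] for many classes. That differences of vertex potentials sum to zero around a cycle is classical; see [17] for its use in ranking.

## 3. Preliminaries and problem analysis

This section defines the price of class-wise perturbation and computes the effect of small changes to the perturbation sets. Proofs are in Appendix A.

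### 3.1. Training with class-wise perturbation sets

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$, and let $\operatorname{dist}$ denote Euclidean distance. For the unit ball $C$ of a norm, put $L_C(u)=\max_{z\in C}u\cdot z$. Let $r_C$ and $R_C$ be the minimum and maximum of $L_C$ over $|u|=1$, and set
$$\kappa_C=\frac{R_C}{r_C},\qquad \theta_C=\frac{\kappa_C-1}{\kappa_C+1}.$$
The attack norm $\|\cdot\|$ has unit ball $B$, and we omit the subscript when $C=B$. For $\ell_p$ we have $\kappa=d^{|1/2-1/p|}$. Unit vectors are always Euclidean unit vectors.

Fix a test intensity $\epsilon\ge0$. A *task* consists of $k\ge2$ means with $\|\mu_i-\mu_j\|>2\epsilon$ and positive priors $\pi_y$. At noise level $\sigma$, class $y$ has law $P_y=\mathcal N(\mu_y,\sigma^2I)$. Write $K_y=\pi_{\max}/\pi_y$ and $K=\max_yK_y$.

A classifier is any Borel map $h:\mathbb R^d\to\{1,\dots,k\}$. Its conditional and balanced robust risks are
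$$\mathcal R(h,y)=P_y\big(\{h\ne y\}+\epsilon B\big),\qquad \bar{\mathcal R}(h)=\frac1k\sum_y\mathcal R(h,y).$$
These Minkowski sums are analytic sets, hence Lebesgue measurable. Let $\bar{\mathcal R}^*=\inf_h\bar{\mathcal R}(h)>0$. Training with compact symmetric perturbation sets $S_y$ minimizes
$$J(h)=\sum_y\pi_yP_y\big(\{h\ne y\}+S_y\big).$$
*Class-wise intensities* are the case $S_y=\epsilon_yB$ with $\epsilon_y\in[0,\infty)$.

**Definition 3.1 (Solution).** A *solution* is a classifier $h$ with $J(h)\le\inf J+(\bar{\mathcal R}^*)^2$.

Solutions always exist, and they include all exact minimizers.

**Definition 3.2 (Price).** The price of class-wise intensities is
$$\Pi(K)=\sup_{\text{tasks with ratio }K}\ \limsup_{\sigma\to0}\ \inf_{\epsilon_1,\dots,\epsilon_k\ge0}\ \sup_{\text{solutions }h}\ \frac{\bar{\mathcal R}(h)}{\bar{\mathcal R}^*}.$$

The intensities may depend on the whole distribution. A price above $1$ therefore cannot be removed by better tuning.

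### 3.2. The low-noise limit

Let $D_{ij}=\operatorname{dist}(\mu_j-\mu_i,2\epsilon B)$. Let $n_{ij}$ be the unit vector pointing to $\mu_j-\mu_i$ from its nearest point in $2\epsilon B$. With $\Phi$ the standard normal distribution function, put
$$\Delta=\tfrac12\min_{i\ne j}D_{ij},\qquad p_\sigma=\Phi(-\Delta/\sigma).$$

Call $\{i,j\}$ a *closest pair* if $D_{ij}=2\Delta$. Each closest pair gives two *faces*, $(i,n_{ij})$ and $(j,n_{ji})$, and a *link* between them. Equal faces are identified. For positive weights $W$ on the faces, consider the program
$$\text{minimize }\sum_\alpha W_\alpha X_\alpha\quad\text{over }X>0\text{ with }X_\alpha X_{\alpha'}\ge1\text{ on every link }\{\alpha,\alpha'\}.\tag{1}$$
In the variables $\log X_\alpha$, the constraints are linear and the objective is strictly convex with compact feasible sublevel sets. So there is a unique minimizer $X(W)$.

**Theorem 3.1 (Perturbations act as direction-dependent weights).** Fix a task, a norm ball $C$ and numbers $b_y\ge0$. Let $S_y=\epsilon B+(\sigma^2b_y/\Delta)C$ and $W_{(y,n)}=\pi_ye^{b_yL_C(n)}$. As $\sigma\to0$, any solutions $h_\sigma$ satisfy
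$$\frac{\mathcal R(h_\sigma,y)}{p_\sigma}\to\sum_{\alpha=(y,\cdot)}X_\alpha(W),\qquad\text{and}\qquad\frac{k\bar{\mathcal R}^*}{p_\sigma}\to\sum_\alpha X_\alpha(\mathbf 1).$$
If the two weights on every link differ by a factor of at most $M$, then $\lim\bar{\mathcal R}(h_\sigma)/\bar{\mathcal R}^*\le\cosh(\frac12\log M)$.

*Remark 3.1.* Taking $b=0$ shows that unadapted training loses at most $\cosh(\frac12\log K)$. Any two-class task attains this value.

### 3.3. Limitations of one number per class

With $C=B$, the two weights on the link of $\{i,j\}$ agree exactly when
$$b_j-b_i=\frac{\log(\pi_i/\pi_j)}{L(n_{ij})}.\tag{2}$$
These equations are solvable if the closest pairs form a forest. On a cycle they require the right-hand sides to sum to zero.

This observation is not yet a lower bound, because Theorem 3.1 only covers intensities of the form $\epsilon+O(\sigma^2)$. Other choices can rotate boundaries, change which pairs dominate the objective, or make training abandon a class. The next section covers all of them.

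## 4. Theoretical insights

We now build tasks in which (2) fails around many cycles. Proofs are in Appendix B.

### 4.1. A cube of Gaussian classes

Let $m$ be an integer with $1\le m\le\kappa$.

**Condition $(\mathrm C_m)$.** There are orthonormal vectors $u_1,\dots,u_m$ with $L(u_a)=r$ such that $|u_a\cdot w|<\frac12$ for every $a$ and every unit vector $w$ with $L(w)=R$.

The condition holds in the following cases.

- For $\ell_p$ with $p\ne2$, the extreme directions of $L$ are the signed coordinate vectors and the normalized sign vectors. The inner product of one of each kind is $\pm d^{-1/2}$, so $(\mathrm C_1)$ holds when $d\ge5$.
- For $\ell_\infty$ and $d\ge5$, coordinate vectors give $(\mathrm C_m)$ for every $m\le\sqrt d$.
- Every norm with $\kappa>2$ satisfies $(\mathrm C_1)$. Indeed, $L(w)=R$ implies $Rw\in B$, so $R|u_1\cdot w|\le r$.

Let $u_0$ be one more unit vector. Choose $z_a\in B$ with $u_a\cdot z_a=L(u_a)$. For $\Delta>0$, the *cube task* has $k=2^{m+1}$ classes with means
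$$\mu_\xi=2\sum_{a=0}^m\xi_a(\Delta u_a+\epsilon z_a),\qquad\xi\in\{0,1\}^{m+1}.$$
Classes of even parity are heads, with prior proportional to $K$. Classes of odd parity are tails, with prior proportional to $1$. An *edge* joins two classes that differ in one coordinate. We call it *fast* if that coordinate is $0$, and *slow* otherwise. Every edge has $D_{ij}=2\Delta$.

### 4.2. A lower bound for all intensities

Put $\beta_m=\dfrac{m(\kappa+1)}{(m+1)\kappa}\in(\tfrac12,1]$.

**Theorem 4.1.** Assume $(\mathrm C_m)$, and fix $\theta'\in(0,\theta)$ and $\eta\in(0,1)$. There are $u_0$ and $c>0$ with the following property. Consider the cube task with
$$\epsilon\le c\Delta,\qquad\sigma\le c\Delta,\qquad0\le\log K\le c\Delta^2/\sigma^2,$$
where each mean may also be moved by a Euclidean distance of at most $c\sigma^2(1+\log K)/\Delta$.

(i) For all intensities $\epsilon_y\in[0,\infty)$, every solution $h$ satisfies
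$$\bar{\mathcal R}(h)\ \ge\ (1-\eta)\Big[1+\beta_m\Big(\cosh\frac{\theta'\log K}{2}-1\Big)\Big]\bar{\mathcal R}^*.\tag{3}$$

(ii) Suppose $\max_y\epsilon_y\le\frac{1-\eta}{2}\min_{i\ne j}\|\mu_i-\mu_j\|$. Let $q$ minimize, up to $(\bar{\mathcal R}^*)^2$, the adversarial cross-entropy
$$\sum_y\pi_y\,\mathbb E_{x\sim P_y}\sup_{\|\delta\|\le\epsilon_y}\big(-\log q_y(x+\delta)\big)$$
over Borel maps into the probability simplex. Then (3) holds for every Borel selection $h\in\arg\max_yq_y$.

*Remark 4.1.* Any $\epsilon$ is covered by taking $\Delta$ large. Since $\bar{\mathcal R}^*=e^{-\Theta(\Delta^2/\sigma^2)}$, the ratio $K$ may be a small power of $1/\bar{\mathcal R}^*$. In that regime the error exponent itself is suboptimal, on a neighborhood of means that does not shrink with $\sigma$. Up to the factor $1-\eta$, the restriction in (ii) is the upper limit on intensities used in [1, Thm. 4.1].

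### 4.3. Class-balance without optimal robustness

**Theorem 4.2.** Take the cube task of Theorem 4.1 with $m=1$, unmoved means and $c$ small enough. Fix $K$ and let $\sigma\to0$.

(i) On any two or three of its four classes, there are intensities for which all solutions satisfy $\bar{\mathcal R}(h)/\bar{\mathcal R}^*\to1$.

(ii) On all four classes, there are intensities for which all solutions satisfy, for every $y$,
$$\frac{\mathcal R(h,y)}{\bar{\mathcal R}^*}\to\cosh\frac{\theta_0\log K}{2},\qquad\text{where }\theta_0=\frac{L(u_0)-r}{L(u_0)+r}>\theta'.$$

*Remark 4.2.* By (i), the obstruction is invisible on binary subtasks. In (ii), the disparities that make up the skew in [1, Eq. (6)] vanish to first order. Each tail class loses on its slow edge, and each head class loses equally on its fast edge. Equal class risks therefore do not show that the imbalance has been corrected.

## 5. Methodology

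Theorem 3.1 also indicates how to choose the perturbations. Proofs are in Appendix C.

### 5.1. Log-linear enlargement

For a norm ball $C$, define
$$S_y=\epsilon B+\frac{2\sigma^2\log K_y}{(r_C+R_C)\,\Delta}\;C.\tag{4}$$
Apart from the class frequencies, this rule depends on the data only through the scalar $\sigma^2/\Delta$.

**Theorem 5.1.** For every attack norm and every fixed task, solutions for the sets (4) satisfy
$$\lim_{\sigma\to0}\bar{\mathcal R}(h_\sigma)/\bar{\mathcal R}^*\le\cosh\big(\tfrac12\theta_C\log K\big).$$
In particular, the limit is $1$ when $C$ is the Euclidean ball.

*Remark 5.1.* The summand $\epsilon B$ provides robustness and has the shape of the attack. The second summand offsets the priors, and it does so exactly when it has the shape of the noise. Its size is linear in $\log K_y$, whereas RobustLT uses $\sqrt{\log K_y}$. The exact binary formula in [1, Thm. 4.3] is also linear in $\log K$ to first order in $\sigma^2$.

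### 5.2. The price of class-wise intensities

**Corollary 5.2.** Let $\Psi=\cosh(\frac12\theta\log K)$. Under $(\mathrm C_m)$, for all $\epsilon\ge0$ and $K\ge1$,
$$1+\beta_m(\Psi-1)\le\Pi(K)\le\Psi.$$
Hence $\Psi/2\le\Pi(K)\le\Psi$ for every norm with $\kappa>2$, and for every $\ell_p$ norm with $d\ge5$. For $\ell_\infty$ and $d\ge5$,
$$(1-1/d)\,\Psi\le\Pi(K)\le\Psi,$$
and $\Pi(K)=\Psi$ if $d$ is a perfect square.

*Remark 5.2.* Take $\ell_\infty$ attacks with $d=3072$ and $K=50$, the dimension and imbalance ratio of CIFAR10-LT in [1]. The worst-case low-noise ratios over Gaussian tasks with any number of classes are:

| Training perturbations | Ratio to the optimum |
|---|---|
| Common intensity $\epsilon$ | 3.61 |
| Best class-wise intensities | 3.37 |
| Rule (4) with Euclidean $C$ | 1 |

## 6. Conclusions

Class-wise intensities rebalance two low-noise Gaussian classes, but this guarantee does not extend to four. Under $\ell_\infty$ attacks in high dimension, the best intensities are almost no better in the worst case than a common one, and a log-linear rule already achieves essentially all of the available worst-case gain. In this model, enlarging the perturbation sets by Euclidean balls closes the gap.

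---

# Appendix

All statements are invariant under rescaling lengths, so we take $\Delta=1$. We write $\varphi$ for the density of $\mathcal N(0,\sigma^2I)$ and $\Lambda=\log K$. Balls are Euclidean unless stated otherwise.

## A. Proofs of Section 3 (Preliminaries and problem analysis)

### A.1. Useful facts

Mills' ratio gives $p_\sigma\sim\sigma e^{-1/(2\sigma^2)}/\sqrt{2\pi}$. It also gives, as $\sigma,\delta\to0$,
$$\Phi\big(-(1+\delta)/\sigma\big)=(1+o(1))\,p_\sigma\,e^{-(\delta+\delta^2/2)/\sigma^2}.\tag{5}$$
For fixed $t>0$ we have $\int_{|x|>t}\varphi=e^{-(t^2/2+o(1))/\sigma^2}$. Completing the square gives
$$\sqrt{\varphi(x-a)\varphi(x-a')}=e^{-|a-a'|^2/(8\sigma^2)}\,\varphi\big(x-\tfrac{a+a'}2\big).\tag{6}$$
If $v\notin sB$, Euclidean projection onto $sB$ gives
$$v=Gn+sz,\qquad G=\operatorname{dist}(v,sB),\quad|n|=1,\quad z\in B,\quad n\cdot z=L(n).\tag{7}$$
Every unit vector $u$ satisfies $u\cdot v-sL(u)\le\operatorname{dist}(v,sB)$. In particular, a cube edge in coordinate $a$ has $D_{ij}=2$ and $n_{ij}=\pm u_a$.

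### A.2. Proof of Theorem 3.1

**Upper bound on the objective.** Let $X=X(W)$, and let $v^*$ be the value of (1). Set $\gamma_{ij}=1-\sigma^2\log X_{(i,n_{ij})}$ for closest pairs and $\gamma_{ij}=D_{ij}/2$ otherwise. Predict $i$ on
$$\bigcap_{j\ne i}\{x:n_{ij}\cdot(x-\mu_i)<\epsilon L(n_{ij})+\gamma_{ij}\},$$
and predict class $1$ outside these regions. The regions are disjoint, because $n_{ij}\cdot(\mu_j-\mu_i)=2\epsilon L(n_{ij})+D_{ij}$ and $\gamma_{ij}+\gamma_{ji}\le D_{ij}$.

A union bound over the distinct half-spaces, together with (5), gives $\inf J\le(v^*+o(1))p_\sigma$. With uniform priors and $b=0$, it gives $\bar{\mathcal R}^*=O(p_\sigma)$. Hence every solution has $J(h)\le(v^*+o(1))p_\sigma$.

**Local errors are feasible.** Let $E_i=\{h\ne i\}+\epsilon B$. For a face $\alpha=(i,n)$, let $U^\tau_\alpha$ be the ball of radius $\tau$ about $\mu_i+n$, where $\tau$ is a fixed positive multiple of $\sqrt\sigma$. Put
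$$X^\tau_\alpha=\frac{P_i(E_i\cap U^\tau_\alpha)}{p_\sigma},\qquad Y_i^\tau=\frac{P_i\big(E_i\setminus\bigcup_{\alpha=(i,\cdot)}U^\tau_\alpha\big)}{p_\sigma}.$$

Take a link between $\alpha=(i,n)$ and $\alpha'=(j,-n)$, and write $\mu_j-\mu_i=2n+2\epsilon z$ as in (7). For every $x$, the label $h(x+\epsilon z)$ forces $x\in E_i$ or $x+2\epsilon z\in E_j$. So for fixed $\lambda>0$,
$$p_\sigma\big(\lambda X^\tau_\alpha+\lambda^{-1}X^\tau_{\alpha'}\big)\ge\int_{|x-n|\le\tau}\min\{\lambda\varphi(x),\lambda^{-1}\varphi(x-2n)\}\,dx.$$
The two functions in the minimum cross at $n\cdot x=1+\sigma^2\log\lambda$. By (5), the integral over $\mathbb R^d$ is $(2+o(1))p_\sigma$. By (6), the part outside the ball is $o(p_\sigma)$. Since $\lambda$ is arbitrary, every limit point of $X^\tau$ is feasible for (1).

**Local errors are optimal.** The training error set of class $i$ is $E_i+\sigma^2b_iC$. For $\alpha=(i,n)$, choose $z'\in C$ with $n\cdot z'=L_C(n)$. The training error set contains $(E_i\cap U_\alpha^\tau)-\sigma^2b_iz'$. This translate lies in $U^{2\tau}_\alpha$ and has probability $e^{b_iL_C(n)+o(1)}X^\tau_\alpha p_\sigma$. The balls $U_\alpha^{2\tau}$ of one class are disjoint for small $\sigma$, so
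$$(1-o(1))\sum_\alpha W_\alpha X^\tau_\alpha+\sum_i\pi_iY^{2\tau}_i\le J(h)/p_\sigma\le v^*+o(1).$$

Thus $X^\tau$ is bounded. Uniqueness of the minimizer gives $X^\tau\to X(W)$ and $Y^{2\tau}\to0$. Replacing $\tau$ by $2\tau$ gives $X^{2\tau}\to X(W)$. The first limit now follows from
$$\mathcal R(h,i)/p_\sigma=\sum_{\alpha=(i,\cdot)}X_\alpha^{2\tau}+Y_i^{2\tau}.$$
Applying it with uniform priors and $b=0$ gives the second limit.

**The ratio.** The KKT conditions for (1) in logarithmic variables give multipliers $\lambda_{\alpha\alpha'}\ge0$ with $W_\alpha X_\alpha=\sum_{\alpha'}\lambda_{\alpha\alpha'}$. They are supported on links where $X_\alpha X_{\alpha'}=1$. Therefore
$$\sum_\alpha X_\alpha=\sum_{\rm links}\lambda_{\alpha\alpha'}\Big(\frac1{W_\alpha}+\frac1{W_{\alpha'}}\Big).$$
For any feasible $X'$, the AM–GM inequality gives
$$\sum_\alpha X'_\alpha=\sum_{\rm links}\lambda_{\alpha\alpha'}\Big(\frac{X'_\alpha}{W_\alpha X_\alpha}+\frac{X'_{\alpha'}}{W_{\alpha'}X_{\alpha'}}\Big)\ge\sum_{\rm links}\frac{2\lambda_{\alpha\alpha'}}{\sqrt{W_\alpha W_{\alpha'}}}.$$
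The termwise ratio is $\cosh(\frac12\log(W_\alpha/W_{\alpha'}))\le\cosh(\frac12\log M)$. Take $X'=X(\mathbf 1)$. ∎

## B. Proofs of Section 4 (Theoretical insights)

### B.1. Useful lemmas

Let $\nu_\xi=2\sum_a\xi_au_a$ be the cube means at $\epsilon=0$. Define
$$g_{ij}(s)=\operatorname{dist}(\nu_j-\nu_i,sB),\qquad g(s)=\operatorname{dist}(2u_0,sB),\qquad s_0=2\|u_0\|.$$
The function $g$ is convex and nonincreasing, with $g(0)=2$. It vanishes exactly for $s\ge s_0$. Each class $y$ has one neighbor $y'$ along a fast edge, and $g_{yy'}=g$. We use the convention $\infty B=\mathbb R^d$.

**Lemma B.1 (Choice of $u_0$).** Under $(\mathrm C_m)$, there is a unit vector $u_0$ such that:

(a) $(L(u_0)-r)/(R+r)>\theta'$ and $s_0L(u_0)>2$.

(b) $|\nu_i-\nu_j|>2$ for every pair that is not an edge.

(c) $g_{ij}\ge g$ for all pairs, and $g_{ij}(s_0)>0$ unless $\{i,j\}$ is a fast edge.

(d) $g(s)+g(t)<2+g(s+t)$ for all $s,t\in(0,\infty)$.

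Fix this $u_0$. Whenever $\epsilon_i+\epsilon_j<\|\mu_i-\mu_j\|$, use (7) to write
$$\mu_j-\mu_i=G_{ij}\hat n_{ij}+(\epsilon_i+\epsilon_j)z_{ij},$$
with $z_{ji}=-z_{ij}$. Put $L_{ij}=L(\hat n_{ij})$ and $f_{ij}(x)=\pi_i\varphi(x-\mu_i-\epsilon_iz_{ij})$. Then
$$H_{ij}:=\{f_{ij}>f_{ji}\}=\Big\{x:\hat n_{ij}\cdot(x-\mu_i-\epsilon_iz_{ij})<\frac{G_{ij}}2+\frac{\sigma^2}{G_{ij}}\log\frac{\pi_i}{\pi_j}\Big\}.\tag{8}$$

We treat both losses together and write $J$ for either objective. Define
$$\psi(f,f')=\begin{cases}\min(f,f')&\text{for the 0-1 loss,}\\ f\log(1+f'/f)+f'\log(1+f/f')&\text{for cross-entropy.}\end{cases}$$
In both cases $\psi(f,f')\le2\sqrt{ff'}$, using $\log(1+x)\le\sqrt x$.

**Lemma B.2 (Pairwise comparison).** If $\epsilon_i+\epsilon_j<\|\mu_i-\mu_j\|$ for all pairs, then $\inf J\le\sum_{\{i,j\}}\int\psi(f_{ij},f_{ji})$. In particular,
$$\bar{\mathcal R}^*\le\frac1k\sum_{i\ne j}\Phi\big(-D_{ij}/(2\sigma)\big).\tag{9}$$

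The next two lemmas concern a sequence of instances and solutions, with the index suppressed, such that
$$\epsilon,\ \sigma,\ \sigma^2\Lambda\to0,\qquad\mu_y\to\nu_y,\qquad\epsilon_y\to\rho_y\in[0,\infty],\qquad\bar{\mathcal R}(h)\le K\bar{\mathcal R}^*.\tag{10}$$
For cross-entropy, $h$ and the intensities are as in Theorem 4.1(ii). Call a quantity *negligible* if it is eventually at most $e^{-(1/2+c')/\sigma^2}$ for some fixed $c'>0$.

**Lemma B.3 (Large intensities do not help).** Under (10), $\rho_y=0$ for all $y$.

**Lemma B.4 (Every edge contributes).** Under (10), up to a negligible term,
$$\mathcal R(h,j)\ge\sum_{i:\,\{i,j\}\text{ an edge}}\Phi(-\gamma_{ji}/\sigma),\qquad\gamma_{ji}=\frac{G_{ij}}2+\frac{\sigma^2}{G_{ij}}\log\frac{\pi_j}{\pi_i}+(\epsilon_j-\epsilon)L_{ij}.$$

### B.2. Proofs of lemmas

**Proof of Lemma B.1.** Every unit vector satisfies $\|u\|L(u)\ge1$. Call $u$ *principal* if equality holds, that is, if $L(u)u\in B$. If $u$ and $v$ are principal, then $L(u)\ge L(v)\,u\cdot v$, and likewise with the roles exchanged. So $|L(u)-L(v)|\le R|u-v|^2/2$. It follows that $L$ is constant on any spherical cap of principal vectors.

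The set $\{L=R\}$ is a nonempty closed subset of the sphere that omits $u_1$. In particular $d\ge2$ and the sphere is connected, so this set has a boundary point $w$. Since $L$ is not constant near $w$, there are non-principal vectors $u_0$ arbitrarily close to $w$. They satisfy $s_0L(u_0)>2$. As $u_0\to w$, we have $L(u_0)\to R$ and $2/s_0\to R$. This gives (a).

For a non-edge, $(\nu_j-\nu_i)/2$ is either a signed sum of at least two of $u_1,\dots,u_m$, or $\pm u_0$ plus a signed sum of $t\ge1$ of them. Its squared length is at least $2$ in the first case. In the second case it is at least $1+t(1-2\max_{a\ge1}|u_a\cdot u_0|)$. So $|\nu_j-\nu_i|\ge2+c_0$, with $c_0>0$ uniform for $u_0$ near $w$. This gives (b).

On $[0,s_0]$, convexity gives $g(s)\le2-2s/s_0$. Slow edges have $g_{ij}(s)\ge2-rs$, and non-edges have $g_{ij}(s)\ge2+c_0-Rs$. For $u_0$ near $w$, both bounds exceed $2-2s/s_0$ on $(0,s_0]$. This gives (c).

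By convexity, (d) can fail only if $g$ is affine on $[0,s+t]$. Suppose $g$ is affine on some $[0,t_0]$ with $0<t_0<s_0$. Let $v=2u_0$, and let $x$ be its nearest point in $t_0B$. Then
$$g(t_0/2)\le|v-x/2|\le\tfrac12(|v|+|v-x|)=g(t_0/2).$$
Equality forces $v-x$ to be a positive multiple of $u_0$. By (7), $x=t_0L(u_0)u_0$. So $u_0$ is principal, a contradiction. ∎

**Proof of Lemma B.2.** The ratio $f_{ji}/f_{ij}$ is an increasing function of $\hat n_{ij}\cdot x$. Its maximum over $x+\epsilon_iB$ is therefore attained at $x+\epsilon_iz_{ij}$.

For the 0-1 loss, predict $i$ on $\bigcap_jH_{ij}$. These regions are disjoint. By a union bound, class $i$ contributes at most $\sum_j\int_{H_{ij}^c}f_{ij}$.

For cross-entropy, consider the products $\prod_{j\ne i}f_{ij}/(f_{ij}+f_{ji})$. They sum over $i$ to at most $1$, since each is the probability that $i$ wins all its games in a tournament with independent outcomes. Choose $q_i$ at least as large as the $i$-th product. Class $i$ then contributes at most $\sum_j\int f_{ij}\log(1+f_{ji}/f_{ij})$.

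Summing over $i$ proves the bound. Uniform priors and $\epsilon_y=\epsilon$ give (9). ∎

**Proof of Lemma B.3.** By (9), $\bar{\mathcal R}^*\le e^{-(1/2-o(1))/\sigma^2}$. By (10), each $\mathcal R(h,l)$ obeys a bound of the same form. The tolerance in Definition 3.1 is at most $e^{-(1-o(1))/\sigma^2}$, and all priors are $e^{-o(1)/\sigma^2}$.

Let $T_l$ be the open unit ball about $\nu_l$. On a compact set $Q\subset T_l$, the density of $P_l$ is eventually at least $e^{-(1/2-c')/\sigma^2}$ for some $c'>0$. Hence
$$\operatorname{vol}(Q\cap\{h\ne l\})\to0.\tag{11}$$

Let $A_y=\{x:h=y\text{ on }x+\epsilon_yB\}$. Let $F_y$ be the closed set of cluster points of sequences drawn from the successive sets $A_y$. We record two consequences of (11).

*Fact 1. If $x\in F_i$ and $|x-\nu_i|\le1$, then $x+\rho_iB$ misses $T_l$ for all $l\ne i$. In particular, $\rho_i<\infty$ and $g(\rho_i)\ge1-|x-\nu_i|$.*

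For $\rho_i=0$, this follows from $|\nu_i-\nu_l|\ge2$. For $\rho_i>0$, an intersection would contain a closed ball lying in $T_l$ and in the interior of $x+\rho_iB$. Along a subsequence, $h=i$ on that ball, contradicting (11). The last assertion is the case $l=i'$.

*Fact 2. If $x+\rho_jB$ meets $T_l$ for some $l\ne j$, then $\operatorname{vol}(U\cap A_j)\to0$ for every sufficiently small ball $U$ about $x$.*

Choose $z\in B$ and a finite $s\in[0,\rho_j]$ with $x+sz\in T_l$. Then $h=j$ on $(U\cap A_j)+\min(s,\epsilon_j)z$. This set eventually lies in a fixed compact subset of $T_l$, so (11) applies.

**Cross-entropy.** Suppose $\rho=\rho_j=\max_y\rho_y>0$. The restriction on the intensities gives $2\rho<s_0$, so $g(2\rho)>0$. Lemma B.2, (6) and (c) show that the training loss is at most $e^{-(g(2\rho)^2/8-o(1))/\sigma^2}$.

By (d), there is $b$ with $\max\{0,g(\rho)-1\}<b<g(2\rho)/2$. Some $x$ with $|x-\nu_j|<b$ has $x+\rho B$ meeting $T_{j'}$. By Fact 2, most of a small ball about $x$ lies outside $A_j$. The loss there is at least $\log2$, because $h\ne j$ implies $q_j\le\frac12$. So the training loss is at least $e^{-(b^2/2+o(1))/\sigma^2}$, a contradiction.

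**The 0-1 loss.** Say that $(x,j)$ is *blocked* by $(\tilde x,i)$ if
$$i\ne j,\qquad\tilde x\in F_i,\qquad|\tilde x-\nu_i|\le|x-\nu_j|,\qquad\|x-\tilde x\|\le\rho_i+\rho_j.$$

*Fact 3. Let $|x-\nu_j|\le1$. If $x\notin F_j$, or if $x+\rho_jB$ meets $\overline{T_l}$ for some $l\ne j$, then $(x,j)$ is blocked.*

By compactness, the set of $x$ for which $(x,j)$ is blocked is closed. So it suffices to prove the fact for $b:=|x-\nu_j|<5/4$, with $T_l$ in place of its closure. Let $U$ be the closed ball of small radius $\tau$ about $x$. In both cases $\operatorname{vol}(U\cap A_j)\to0$.

Suppose $(x,j)$ is not blocked. For small $\tau$ and each $i\ne j$, the compact set
$$\{\tilde x:|\tilde x-\nu_i|\le b+3\tau,\ \operatorname{dist}(\tilde x-x,(\rho_i+\rho_j)B)\le2\tau\}$$
misses $F_i$, and so it eventually misses $A_i$.

Relabel $U+\epsilon_jB$ as class $j$. Class $j$ gains $U\setminus A_j$, which lowers $J$ by at least $e^{-((b+\tau)^2/2+o(1))/\sigma^2}$. A class $i\ne j$ loses only points of $A_i\cap(U+(\epsilon_i+\epsilon_j)B)$. These are eventually farther than $b+3\tau$ from $\nu_i$, so they cost at most $e^{-((b+3\tau)^2/2-o(1))/\sigma^2}$. Since $(b+\tau)^2/2<1$, the net gain exceeds the tolerance. This contradiction proves Fact 3.

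Let $V=\{y:\nu_y\in F_y\}$. Applying Fact 3 to $(\nu_l,l)$ shows that
$$\text{every }l\notin V\text{ has some }y\in V\text{ with }g_{ly}(\rho_l+\rho_y)=0.\tag{12}$$
In particular, $V$ is nonempty.

*Step 1: $\rho_y=0$ on $V$.* Let $j\in V$ maximize $\rho=\rho_j$, and suppose $\rho>0$. By Fact 1, $\rho$ is finite and $a=g(\rho)-1\in[0,1]$. By (7), there is $x$ with $|x-\nu_j|=a$ such that $x+\rho B$ meets $\overline{T_{j'}}$. By Fact 3, some $(\tilde x,i)$ blocks $(x,j)$. Property (c) and Fact 1 then give
$$g(\rho+\rho_i)\le2a=2g(\rho)-2,\qquad g(\rho_i)\ge1-a=2-g(\rho).$$

- If $i\in V$, then $\rho_i\le\rho$. The first inequality gives $g(2\rho)\le2g(\rho)-2$, contradicting (d).
- If $i\notin V$, then (12) and (c) give $g(\rho_i+\rho)=0$. Since $g(\rho)\ge1$, we have $\rho_i>0$. Now (d) gives $g(\rho_i)+g(\rho)<2$, contradicting the second inequality.

*Step 2: $V$ contains every class.* Otherwise, since the cube is connected, there is an edge $\{j,l\}$ with $j\in V$ and $l\notin V$. Take any such edge. By (12), (c) and Step 1, $\rho_l\ge s_0$.

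Let $x=(\nu_j+\nu_l)/2$. By Fact 3, some $(\tilde x,i)$ blocks $(x,j)$, so $x\in\tilde x+\rho_iB$. We claim that $i=l$.

- If $\rho_i=0$, then $|x-\nu_i|\le1$. As $|\nu_i-\nu_j|\ge2$, this forces $\nu_i=\nu_l$.
- If $\rho_i>0$, the convex body $\tilde x+\rho_iB$ contains a point off the common tangent hyperplane of $T_j$ and $T_l$. The segment from $x$ to that point enters one of the two balls. Fact 1 then forces $i=l$.

The body $\tilde x+\rho_lB$ contains $x$ and misses $T_j$. So $x$ is its nearest point to $\nu_j$. With $u=\nu_j-x$, this gives
$$s_0L(u)\le\rho_lL(u)=u\cdot(x-\tilde x)\le2.$$
By (a), the edge is not fast. This applies to every edge leaving $V$, so $l'\notin V$.

The body also misses $T_{l'}$, and $|\tilde x-\nu_l|\le1$. Hence $\nu_{l'}-\nu_l$ is not interior to $\rho_lB$, which means $\rho_l\le s_0$. By (c), $g_{ly}(\rho_l)>0$ for all $y\in V$. This contradicts (12) and Step 1. ∎

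**Proof of Lemma B.4.** By Lemma B.3, all intensities tend to $0$. So $G_{ij}\to|\nu_i-\nu_j|$, and the boundary of $H_{ij}$ converges to the bisector of $\nu_i$ and $\nu_j$.

Distinct edges have distinct midpoints, since a midpoint is within distance $1$ of only its own two endpoints. Choose balls $U_{ij}$ of a fixed radius about the midpoints $(\nu_i+\nu_j)/2$, with disjoint closures. Lemma B.2, (6) and (b) bound the training loss from above by
$$\sum_{\rm edges}\int_{U_{ij}}\psi(f_{ij},f_{ji})+\text{negligible}.$$

Let $\ell_i(x)$ be $\mathbf 1\{h(x)\ne i\}$ or $-\log q_i(x)$, according to the loss. Perturb class $i$ by $\epsilon_iz_{ij}$ on $U_{ij}-\epsilon_iz_{ij}$. For fixed $i$, these sets are eventually disjoint. The training loss is therefore at least
$$\sum_{\rm edges}\int_{U_{ij}}(f_{ij}\ell_i+f_{ji}\ell_j).$$

This integrand is at least $\psi(f_{ij},f_{ji})$ everywhere. On $Z_{ij}=U_{ij}\cap H_{ij}\cap\{h\ne i\}$, it exceeds $\psi$ by at least $(f_{ij}-f_{ji})^2/(4f_{ij})$. Both claims are immediate for the 0-1 loss. For cross-entropy, $q_j\le1-q_i$ shows that the excess is at least
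$$(f_{ij}+f_{ji})\,\mathrm{kl}\Big(\frac{f_{ij}}{f_{ij}+f_{ji}}\,\Big\|\,q_i\Big),$$
where $\mathrm{kl}$ is the binary relative entropy. On $Z_{ij}$ we have $q_i\le\frac12$, and Pinsker's inequality $\mathrm{kl}(a\|b)\ge2(a-b)^2$ gives the claim.

Comparing the two bounds, for some fixed small $c_1\in(0,1)$ we eventually have
$$\int_{Z_{ij}}f_{ij}\,(1-f_{ji}/f_{ij})^2\le e^{-(1/2+4c_1)/\sigma^2}.$$
Decrease $c_1$ so that the concentric ball $U'_{ij}$ of radius $c_1/2$ lies in $U_{ij}$. Put $\zeta=e^{-c_1/\sigma^2}$. Eventually $f_{ij}\ge e^{-(1/2+c_1)/\sigma^2}$ on $U'_{ij}$. At points of $H_{ij}$ at distance at least $\zeta$ from its boundary,
$$1-f_{ji}/f_{ij}\ge1-e^{-G_{ij}\zeta/\sigma^2}\ge\zeta.$$
Such points of $Z_{ij}\cap U'_{ij}$ thus have volume at most $\zeta$. The remaining points lie in a slab of width $\zeta$. Hence $\operatorname{vol}(Z_{ij}\cap U'_{ij})=O(\zeta)$.

If $h(x)=i$, then $x+\epsilon z_{ij}$ is a robust test error for class $j$. The translated balls are again disjoint, so
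$$\mathcal R(h,j)\ge\sum_{i:\,\{i,j\}\text{ an edge}}\int_{(U'_{ij}\cap H_{ij})\setminus Z_{ij}}\varphi(x+\epsilon z_{ij}-\mu_j)\,dx.$$
Extending each domain to all of $H_{ij}$ adds two negligible terms.

- On $Z_{ij}\cap U'_{ij}$, the integrand is at most $e^{-(1/2-c_1/2-o(1))/\sigma^2}$, and the volume is $O(\zeta)$.
- By the parallelogram law, $H_{ij}\setminus U'_{ij}$ has squared distance at least $1+c_1^2/4-o(1)$ from $\mu_j-\epsilon z_{ij}$.

By (8), the integral over $H_{ij}$ equals $\Phi(-\gamma_{ji}/\sigma)$. ∎

### B.3. Proofs of theorems

**Proof of Theorem 4.1.** Suppose that no $c$ works for one of the two losses. Then there is a sequence of counterexamples with $\epsilon,\sigma,\sigma^2\Lambda\to0$, in which the means are moved by at most $\omega=o(\sigma^2(1+\Lambda))$. The bracket in (3) is at most $K$, so a subsequence satisfies (10).

Put $\chi=e^{2\omega/\sigma^2}=e^{o(1+\Lambda)}$. Edges have $|D_{ij}-2|\le2\omega$. So (9), (5) and (b) give
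$$\bar{\mathcal R}^*\le(m+1+o(1))\,\chi\,p_\sigma.\tag{13}$$

*The cost of one edge.* Take an edge with head $i$ and tail $j$. The margins in Lemma B.4 satisfy
$$\gamma_{ij}+\gamma_{ji}=\hat n_{ij}\cdot(\mu_j-\mu_i)-2\epsilon L_{ij}\le D_{ij}\le2+2\omega.$$
Define
$$t_{ij}=\frac{\gamma_{ij}-\gamma_{ji}}{2\sigma^2}=\frac{\Lambda}{G_{ij}}+\frac{(\epsilon_i-\epsilon_j)L_{ij}}{2\sigma^2},\tag{14}$$
and let $\delta=\sigma^2t_{ij}$, which tends to $0$. Then $\gamma_{ij}\le1+\omega+\delta$ and $\gamma_{ji}\le1+\omega-\delta$. By (5),
$$\Phi(-\gamma_{ij}/\sigma)+\Phi(-\gamma_{ji}/\sigma)\ge(2-o(1))\,\chi^{-1}p_\sigma\,e^{-|\delta t_{ij}|/2}\cosh t_{ij}.$$

By (a), we can fix $\lambda<1$ and $\theta''>\theta'$ with $\lambda(L(u_0)-r)/(R+r)>\theta''$. As $\delta\to0$, we have $e^{-|\delta t|/2}\cosh t\ge(1-o(1))\cosh(\lambda t)$ uniformly in $t$. Write $\langle\cdot\rangle$ for the average over the $(m+1)k/2$ edges. Lemma B.4 and (13) give
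$$\bar{\mathcal R}(h)/\bar{\mathcal R}^*\ge(1-o(1))\,\chi^{-2}\,\langle\cosh\lambda t\rangle.\tag{15}$$

*The intensities cancel.* Write $\langle\cdot\rangle_s$ and $\langle\cdot\rangle_f$ for averages over slow and fast edges. The edges in each coordinate form a perfect matching between heads and tails. Hence $\langle\epsilon_i-\epsilon_j\rangle_s=\langle\epsilon_i-\epsilon_j\rangle_f$.

On every edge $G_{ij}\to2$. Also $L_{ij}\to r$ on slow edges and $L_{ij}\to L(u_0)$ on fast ones. Dividing (14) by $L_{ij}$ and averaging gives
$$\langle t/L\rangle_s-\langle t/L\rangle_f=\frac\Lambda2\Big(\frac1r-\frac1{L(u_0)}+o(1)\Big).$$
The left side is at most $(1+o(1))\frac{R}{L(u_0)}\big(\langle|t|\rangle_s/r+\langle|t|\rangle_f/R\big)$. Rearranging yields
$$\frac{\kappa\langle|t|\rangle_s+\langle|t|\rangle_f}{\kappa+1}\ge\Big(\frac{L(u_0)-r}{R+r}-o(1)\Big)\frac\Lambda2.\tag{16}$$

*Convexity.* Since $m\le\kappa$, every nonnegative function $F$ on the edges satisfies
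$$\langle F\rangle=\frac{m\langle F\rangle_s+\langle F\rangle_f}{m+1}\ge\beta_m\,\frac{\kappa\langle F\rangle_s+\langle F\rangle_f}{\kappa+1}.$$
Apply this to $F=\cosh(\lambda t)-1$, and use Jensen's inequality with (16). Eventually
$$\langle\cosh\lambda t\rangle\ge\Gamma(\theta''),\qquad\text{where }\Gamma(x)=1+\beta_m\big(\cosh(x\Lambda/2)-1\big).$$

Finally, $\chi^{-2}\Gamma(\theta'')\ge(1-o(1))\Gamma(\theta')$. Along subsequences with bounded $\Lambda$, this holds because $\chi\to1$. When $\Lambda\to\infty$, it holds because $\theta''>\theta'$ and $\chi=e^{o(\Lambda)}$. So (15) implies (3) far enough along the sequence, a contradiction. ∎

**Proof of Theorem 4.2.** By (b), for small $c$ the closest pairs are exactly the four edges.

(i) In a subtask with two or three classes, the closest pairs form a path. Solve (2) along this path, and add a constant to make $b\ge0$. Theorem 3.1 then applies with $C=B$ and $M=1$.

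(ii) Take $C=B$ and $b_y=2\log K_y/(r+L(u_0))$. The eight faces form four disjoint links. On each link the minimizer is $X_\alpha=\sqrt{W_{\alpha'}/W_\alpha}$. The tail-to-head weight ratio is $K^{-\theta_0}$ on slow edges and $K^{\theta_0}$ on fast edges. Each class has one edge of each kind, so
$$\mathcal R(h,y)/p_\sigma\to K^{\theta_0/2}+K^{-\theta_0/2}.$$
Since $\bar{\mathcal R}^*/p_\sigma\to2$, the claim follows. ∎

## C. Proofs of Section 5 (Methodology)

**Proof of Theorem 5.1.** Apply Theorem 3.1 with $b_y=2\log K_y/(r_C+R_C)$. The weights are
$$W_{(y,n)}=\pi_{\max}K_y^{\,a(n)},\qquad a(n)=\frac{2L_C(n)}{r_C+R_C}-1\in[-\theta_C,\theta_C].$$
Linked faces have opposite normals, and $a(n)=a(-n)$. So the weights on a link differ by a factor of at most $K^{\theta_C}$. The Euclidean ball has $\theta_C=0$. ∎

**Proof of Corollary 5.2.** With $C=B$, the sets (4) are class-wise intensities, which gives the upper bound for every norm. For the lower bound, apply Theorem 4.1 with $\Delta>\epsilon/c$ and let $\sigma\to0$. Then let $\theta'\uparrow\theta$ and $\eta\downarrow0$.

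We have $1+\beta_m(\Psi-1)\ge\beta_m\Psi$ and $\beta_1>\frac12$. For $\ell_2$ we have $\Psi=1$, and the lower bound is trivial. For $\ell_\infty$, take $m=\lfloor\kappa\rfloor$ with $\kappa=\sqrt d$. Then
$$1-\beta_m=\frac{\kappa-m}{(m+1)\kappa}\le\frac1d,$$
and the left side is $0$ when $\kappa$ is an integer. ∎

## D. Discussions

**Model.** The results concern population risk, unrestricted classifiers and nearly exact optimization. They do not cover finite samples, limited capacity, or intensities combined with logit adjustment, so they do not conflict with the empirical gains in [1]. A warm-up schedule is covered whenever training ends at a solution for the final intensities.

**Worst case.** The price is a supremum over tasks. At fixed $K$, a task whose closest pairs form a forest can be rebalanced in the low-noise limit. Four classes determine the price within a factor of two, while the near-exact $\ell_\infty$ constant uses $2^{\lfloor\sqrt d\rfloor+1}$ classes.

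**Constants.** The constant $c$ in Theorem 4.1 comes from a compactness argument and is not explicit. The upper bounds are proved for fixed $K$. For non-Euclidean norms that violate $(\mathrm C_1)$, such as $\ell_\infty$ with $2\le d\le4$, we prove only the upper bound.
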